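\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Pythagorean Proof of the Projection Formulation of Weighted Average Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
	We consider the choice of a tapered weight window for a cyclic moving average under squared loss. Gokcesu and Gokcesu showed that this problem is equivalent to projecting the origin onto a convex polytope. We derive their result from a single identity: the loss of any tapered window is the squared norm of a point of the polytope, plus the output energy of the odd part of the window. The proof consists of one telescoping sum and one change of sign. It holds for every input signal and also identifies all optimal windows, symmetric or not.
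\end{abstract}

\section{Introduction}

Smoothing exposes the trend of a dataset by suppressing its local fluctuations \cite{simonoff}. A basic smoother is the weighted moving average, which replaces each sample with a convex combination of its neighbors. The coefficients form the window, or kernel, and they are usually required to decay with distance \cite{wand}. It is natural to ask which such window suits a given signal best.

The answer depends on the loss. For a loss that is concave in the weights, Gokcesu and Gokcesu showed that a rectangle window is optimal among the symmetric tapered rectangle windows \cite{rectangle}. They subsequently studied the squared distance between the signal and its smoothed version, with the center weight set to zero \cite{source}. Their main result is that a best tapered window is found by projecting the origin onto a convex polytope.

Their derivation, which is the only one we know of, reaches this theorem through eight lemmas and propositions. The loss is expanded in autocorrelations and shown to be convex and invariant under reflection. A minimizer is then averaged with its mirror image. The symmetric problem is rewritten as a quadratic program on a simplex, whose linear term is afterwards removed. Finally, the resulting quadratic form is written as a squared norm.

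The final step takes one line, and we keep it. What we simplify is the reduction leading to it. We leave the loss as the squared norm of a residual and split that residual into two orthogonal parts. This removes the autocorrelation expansion, the convexity lemma, the averaging of minimizers and the intermediate quadratic program. The existence of a symmetric optimal window is no longer a preliminary step, and instead comes out of the theorem.

The ingredients are classical, and we prove them where they are used. Writing a monotone distribution as a mixture of uniform ones is the discrete form of Khintchine's theorem \cite{steutel,jones}, which is applied to windows in \cite{rectangle,source}. A centrosymmetric matrix decouples even and odd vectors \cite{cantoni}; the same symmetry gives the reflection invariance in \cite{source}. Lastly, the residual of a mixture is the mixture of the residuals, as in jackknife model averaging \cite{hansen} and in \cite[Lemma~4]{source}. Our contribution is to combine these facts into one identity that holds for every tapered window.

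\section{Preliminaries}
\subsection{Problem Definition}

Let $N=2K+1$ with $K\geq1$, and let $\bs{y}=\{y_n\}_{n=1}^N$ be a real signal, extended cyclically by $y_{n+N}=y_n$. The loss of a window $\bs{w}=\{w_k\}_{k=-K}^K$ is
\begin{align}
	L(\bs{w})=\sum_{n=1}^{N}\left(y_n-\sum_{k=-K}^{K}w_ky_{n+k}\right)^2.
\end{align}
Define the matrix $\bs{Y}$ by $\bs{Y}(n,k)=y_{n+k}$ for $1\leq n\leq N$ and $|k|\leq K$. Let $\bs{v}_0$ be the window that equals $1$ at $k=0$ and $0$ elsewhere. Then $\bs{Yv}_0=\bs{y}$, so
\begin{align}
	L(\bs{w})=\|\bs{Y}(\bs{v}_0-\bs{w})\|^2,\label{eq:loss}
\end{align}
where all norms are Euclidean.

\subsection{Window Design}

As in \cite{source}, we minimize $L$ over the class $\mathcal{W}$ of tapered windows. These satisfy $w_0=0$, $\sum_kw_k=1$ and
\begin{align}
	w_1\geq\cdots\geq w_K\geq0,&&w_{-1}\geq\cdots\geq w_{-K}\geq0.\label{eq:taper}
\end{align}
Symmetry is not assumed. We call a vector $\{c_k\}_{k=-K}^K$ \emph{even} (or symmetric) if $c_{-k}=c_k$ for all $k$, and \emph{odd} if $c_{-k}=-c_k$ for all $k$. We write $\bs{e}$ for the all-one vector of $\mathbb{R}^K$, and $\mathcal{P}^K=\{\bs{p}\succeq\bs{0}:\bs{e}^T\bs{p}=1\}$ for the unit simplex.

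\begin{definition}
	For $1\leq i\leq K$, the rectangle window $\bs{v}_i$ equals $1/(2i)$ when $1\leq|k|\leq i$, and $0$ elsewhere. Let $\bs{V}$ have the columns $\bs{v}_1,\ldots,\bs{v}_K$, and set
	\begin{align*}
		\bs{R}=\bs{Y}^T\bs{Y},&&\tilde{\bs{V}}=\bs{v}_0\bs{e}^T-\bs{V},&&\tilde{\bs{Q}}=\tilde{\bs{V}}^T\bs{R}\tilde{\bs{V}}.
	\end{align*}
\end{definition}

These are the matrices with the same names in \cite{source}. In particular, $\bs{R}$ is the cyclic autocorrelation matrix of $\bs{y}$.

\section{Problem Reformulation}
\subsection{Decomposition over a Unit Simplex}

We first show that, up to an odd vector, a tapered window is a mixture of rectangles.

\begin{lemma}\label{thm:mix}
	For every $\bs{p}\in\mathcal{P}^K$, the window $\bs{Vp}$ is an even member of $\mathcal{W}$. Conversely, every $\bs{w}\in\mathcal{W}$ has the form
	\begin{align}
		\bs{w}=\bs{Vp}+\bs{u},&&\bs{p}\in\mathcal{P}^K,\quad\bs{u}\text{ odd}.\label{eq:split}
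	\end{align}
	\begin{proof}
		Each rectangle is even and lies in $\mathcal{W}$, and convex combinations preserve both properties.

		For the converse, let $\bar{w}_k=(w_k+w_{-k})/2$ for $|k|\leq K$, so that $\bs{u}=\bs{w}-\bar{\bs{w}}$ is odd. With $\bar{w}_{K+1}=0$, set
		\begin{align}
			p_i=2i(\bar{w}_i-\bar{w}_{i+1}),&&1\leq i\leq K,
		\end{align}
		which is nonnegative by \eqref{eq:taper}. For $1\leq k\leq K$, telescoping gives
		\begin{align}
			(\bs{Vp})_{\pm k}=\sum_{i=k}^{K}\frac{p_i}{2i}=\bar{w}_k.
		\end{align}
		Both $\bs{Vp}$ and $\bar{\bs{w}}$ vanish at the center, so $\bs{Vp}=\bar{\bs{w}}$. Since $\bar{\bs{w}}$ and each column of $\bs{V}$ sum to $1$, so does $\bs{p}$.
	\end{proof}
\end{lemma}

\subsection{Minimum Norm Problem}

The two parts in \eqref{eq:split} contribute to the loss separately.

\begin{lemma}\label{thm:pyth}
	For every $\bs{w}$ of the form \eqref{eq:split}, we have
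	\begin{align*}
		L(\bs{w})=\bs{p}^T\tilde{\bs{Q}}\bs{p}+\|\bs{Yu}\|^2.
	\end{align*}
	\begin{proof}
		The vector $\bs{c}=\tilde{\bs{V}}\bs{p}=\bs{v}_0-\bs{Vp}$ is even, and $L(\bs{w})=\|\bs{Yc}-\bs{Yu}\|^2$ by \eqref{eq:loss}. Consider the inner product
		\begin{align}
			(\bs{Yc})^T(\bs{Yu})=\sum_{n=1}^{N}\sum_{j,k=-K}^{K}c_ju_k\,y_{n+j}\,y_{n+k}.
		\end{align}
		With $n$ read modulo $N$, the map
		\begin{align}
			(n,j,k)\mapsto(n+j+k,-j,-k)
		\end{align}
		is an involution of the index set. It exchanges the two factors $y_{n+j}$ and $y_{n+k}$, and it changes the sign of $c_ju_k$. The sum therefore equals its own negative and is zero. By the Pythagorean theorem, $L(\bs{w})=\|\bs{Yc}\|^2+\|\bs{Yu}\|^2$, and $\|\bs{Yc}\|^2=\bs{p}^T\tilde{\bs{Q}}\bs{p}$ by the definition of $\tilde{\bs{Q}}$.
	\end{proof}
\end{lemma}

We can now read off the projection formulation.

\begin{theorem}\label{thm:proj}
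	Let $\bs{A}$ be any real matrix with $\bs{A}^T\bs{A}=\tilde{\bs{Q}}$, such as the symmetric square root of the Gram matrix $\tilde{\bs{Q}}$. Let $\mathcal{A}$ be the convex hull of the columns of $\bs{A}$, and let $\bs{z}_*$ be the projection of the origin onto $\mathcal{A}$, i.e., its unique point of least norm. Then
	\begin{align}
		\min_{\bs{w}\in\mathcal{W}}L(\bs{w})=\min_{\bs{p}\in\mathcal{P}^K}\bs{p}^T\tilde{\bs{Q}}\bs{p}=\|\bs{z}_*\|^2,\label{eq:main}
	\end{align}
	and the minimizers correspond as follows.
	\begin{itemize}
		\item A point $\bs{p}\in\mathcal{P}^K$ is optimal if and only if $\bs{Ap}=\bs{z}_*$.
		\item A window $\bs{w}\in\mathcal{W}$, written as in \eqref{eq:split}, is optimal if and only if $\bs{Ap}=\bs{z}_*$ and $\bs{Yu}=\bs{0}$.
	\end{itemize}
	In particular, $\bs{Vp}$ is a symmetric optimal window for every optimal $\bs{p}$.
	\begin{proof}
		We have $\mathcal{A}=\{\bs{Ap}:\bs{p}\in\mathcal{P}^K\}$ and $\bs{p}^T\tilde{\bs{Q}}\bs{p}=\|\bs{Ap}\|^2$. This gives the second equality in \eqref{eq:main} and the first item. By Lemmas~\ref{thm:mix} and~\ref{thm:pyth}, every $\bs{w}\in\mathcal{W}$ satisfies
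		\begin{align}
			L(\bs{w})=\|\bs{Ap}\|^2+\|\bs{Yu}\|^2\geq\|\bs{z}_*\|^2,
		\end{align}
		with equality exactly when $\bs{Ap}=\bs{z}_*$ and $\bs{Yu}=\bs{0}$. For any optimal $\bs{p}$, the window $\bs{Vp}\in\mathcal{W}$ has $\bs{u}=\bs{0}$ and attains equality.
	\end{proof}
\end{theorem}

When $\bs{A}$ is the symmetric square root, the second equality in \eqref{eq:main} and the first item are \cite[Theorem~1]{source}. The first equality is the reduction from the smoothing problem that precedes it there. The following remark is not needed for either of them.

\begin{remark}
	No matrix square root has to be computed. One valid choice is $\bs{A}=\bs{Y}\tilde{\bs{V}}$, whose columns are the residuals $\bs{y}-\bs{Yv}_i$ of the rectangle windows.

	There is also an explicit choice in $\mathbb{R}^K$, the space used in \cite{source}. It comes from the discrete Fourier transform, which is applied to related cyclic smoothers in \cite{rectangle,autoreg}. For $|m|\leq K$, let $\theta_m=2\pi m/N$ and
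	\begin{align*}
		\hat{y}_m=\sum_{n=1}^{N}y_ne^{-\mathrm{j}n\theta_m},&&g_{m,i}=1-\frac{1}{i}\sum_{k=1}^{i}\cos(k\theta_m),
	\end{align*}
	where $\mathrm{j}^2=-1$. A shift by $k$ multiplies $\hat{y}_m$ by $e^{\mathrm{j}k\theta_m}$, so the residual $\bs{y}-\bs{Yv}_i$ has the transform $\hat{y}_mg_{m,i}$. Since $\tilde{\bs{Q}}$ is the Gram matrix of these residuals, Parseval's identity gives
	\begin{align}
		\tilde{\bs{Q}}(i,l)=\frac{1}{N}\sum_{m=-K}^{K}|\hat{y}_m|^2g_{m,i}\,g_{m,l}.
	\end{align}
	The term $m=0$ vanishes, and the terms $m$ and $-m$ agree. Thus, Theorem~\ref{thm:proj} applies to
	\begin{align}
		\bs{A}(m,i)=\sqrt{2/N}\,|\hat{y}_m|\,g_{m,i},&&1\leq m,i\leq K.
	\end{align}
	In these coordinates, the signal only rescales the axes of a fixed polytope by its amplitude spectrum.
\end{remark}

In summary, a best tapered window is obtained by finding the point of $\mathcal{A}$ nearest to the origin, writing it as a convex combination of the columns of $\bs{A}$, and mixing the rectangle windows with the same coefficients. Wolfe's algorithm \cite{wolfe} returns both the point and the coefficients, and other formulations of the projection step are surveyed in \cite{gabidullina}.

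\end{document}
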